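# Multi-Objective Reinforcement Learning from All Initial States: Limits, Rates and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary policy in a multi-objective Markov decision process (MDP) induces a matrix of values, with one column for each initial state. Lu, Herman and Yu (2023) define aggregate Pareto efficiency through the range of these matrices, and study it for large discount factors $\gamma$ under an ergodicity assumption. We ask what the normalized range converges to in an arbitrary finite MDP, and how fast. We identify the limit and prove that the Hausdorff distance to it is always $O(\sqrt{1-\gamma})$. The proof gives an explicit, reward-independent rule for transferring a policy between discount factors. The exponent is sharp: the exponents at which target matrices can be approached are exactly the rational numbers $\alpha\ge 1/2$, and all of them occur with two objectives. Finally, among communicating MDPs, the unichain ones are exactly those in which the convergence is linear for every reward. They are also exactly those in which aggregate efficiency always implies asymptotic efficiency from each state.

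## 1 INTRODUCTION

With one objective, a single stationary policy is optimal from every state, and its normalized value converges at rate $O(1-\gamma)$ (Blackwell, 1962). With several objectives, a policy that strikes the desired balance from one state may strike a different one from another. Lu et al. (2023) therefore distinguish efficiency from a single state (SPE) from aggregate efficiency (APE), which compares entire value matrices. They attribute the difference to discounting and argue that, in ergodic MDPs, it disappears as $\gamma\to1$. Li et al. (2024) cite this as a reason to work with one initial distribution. However, an MDP is already non-ergodic if the agent can stay put in two different places. To our knowledge, neither the limit of the range of value matrices nor its rate of convergence has been determined in that setting.[^1]

We determine both for every finite MDP (complete proofs are in Appx B). We first show that a policy can be retuned from one discount factor to another while nearly preserving its values at all states. This gives a square-root convergence rate. Its exponent does not depend on the number of states or objectives, even though a policy may operate on many nested time scales. We then describe the limit by contracting end components, show when the square root is unavoidable, and find all exponents that can occur at a fixed target.

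[^1]: Earlier work is discussed in Appx A.

## 2 THE AGGREGATE VALUE RANGE

Consider a finite MDP with state set $\mathcal S$, transition probabilities $P(t\mid s,a)$ and rewards $R(s,a)\in[0,1]^d$. It has $n$ states and $m$ state-action pairs. Two constructions below use rewards outside $[0,1]$; a positive affine rescaling changes only their constants. Let $\Pi$ be the set of stationary randomized policies, and let $\succeq$ be the entrywise order.

For $\pi\in\Pi$, let $\mathbf V^\pi\in\mathbb R^{d\times n}$ collect the discounted values $V^\pi(s)$. Define

$$U^\pi_\gamma=(1-\gamma)\mathbf V^\pi,\qquad \mathbb U_\gamma=\{U^\pi_\gamma:\pi\in\Pi\},\qquad \kappa=\frac{1-\gamma}{\gamma}.$$

Thus $\mathbb U_\gamma$ is the normalization of the set $\mathbb V$ of Lu et al., and $\kappa\sim1-\gamma$ as $\gamma\to1$. Write $P_{sa}u=\sum_tP(t\mid s,a)u(t)$. The Bellman equation says that $U_\gamma^\pi$ is the unique solution of

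$$\sum_a\pi(a\mid s)\Big[P_{sa}u-u(s)+\kappa\big(R(s,a)-u(s)\big)\Big]=0\qquad(s\in\mathcal S).\tag{1}$$

We measure matrices by their largest absolute entry and write $d_H$ for the associated Hausdorff distance.

A policy is **APE** if its value matrix is Pareto efficient in $\mathbb U_\gamma$. It is **SPE** at $s$ if its column at $s$ is Pareto efficient among the columns that policies attain at $s$.

**Definition 1 (Shortfall and inefficiency)** *The shortfall from a target $T\in\mathbb R^{d\times n}$ is*

$$\delta_T(\gamma)=\min_{\pi\in\Pi}\max_{i,s}\big(T_i(s)-U^\pi_{\gamma,i}(s)\big)_+ .$$

*The single-state inefficiency of APE policies is*

$$I(\gamma)=\sup_{\pi\text{ APE}}\ \max_{s\in\mathcal S,\ \pi'\in\Pi}\ \min_i\big(U^{\pi'}_{\gamma,i}(s)-U^\pi_{\gamma,i}(s)\big).$$

Since $\mathbb U_\gamma$ is compact, each of its elements lies below an efficient one. The minimum defining $\delta_T$ is therefore attained by an APE policy.

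An **end component** is a set of states that is a recurrent class of some stationary policy. The MDP is **communicating** if $\mathcal S$ is an end component. It is **unichain** if no two end components are disjoint, or equivalently if every stationary policy has one recurrent class.

## 3 MOVING POLICIES BETWEEN DISCOUNT FACTORS

The following example will illustrate each result.

**Example 1** *There are two states, $s_1$ and $s_2$. In each, the agent may stay or switch to the other. Staying in $s_1$ pays $(1,0)$, staying in $s_2$ pays $(0,1)$, and switching pays $(0,0)$. The target is $(\frac12,\frac12)$.*

### 3.1 SERVING A SINGLE INITIAL STATE

Suppose that only $s_1$ matters in Ex 1, and that $\kappa\le1$. The agent can leave $s_1$ with probability $\kappa$ per step and then stay in $s_2$. Its normalized value is $(\frac{1-\kappa}2,\frac12)$, so it misses the target by $\kappa/2$.

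This linear rate is general. The range at one state is the convex hull of the values of deterministic policies (Altman, 1999, Thm 3.2). After normalization, these are finitely many bounded rational functions of $\kappa$, so their convex hull converges at rate $O(\kappa)$.

**Remark 1** *The full range also converges linearly when $d=1$. In that case, $u\in\mathbb U_\gamma$ exactly when, in every state, the bracket in (1) is nonnegative for some action and nonpositive for some action. This describes a finite union of polytopes (cf. Dadashi et al., 2019). For small $\kappa$, their vertices form a fixed list of bounded rational functions. A slower rate therefore requires both several objectives and several initial states.*

### 3.2 SERVING ALL INITIAL STATES

Now require the target from both states in Ex 1. If the agent switches with probability $p$ in each state, the smallest entry of its value matrix is

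$$\frac{p(1-p)}{\kappa+2p}\approx\frac12-\frac p2-\frac{\kappa}{4p}\qquad(\kappa\ll p\ll1).$$

Frequent switching wastes reward, while rare switching leaves the outcome dependent on the initial state. The best compromise loses about $\sqrt{\kappa/2}$. One might expect that nesting such compromises in a larger MDP would force a cube root, a fourth root, and so on. We show that this never happens.

**Decomposing a policy into loops.** For a vector $x$ indexed by state-action pairs, put

$$\bar x(s)=\sum_ax(s,a),\qquad Q_x(s,t)=\sum_ax(s,a)P(t\mid s,a),\qquad \partial x(s)=\bar x(s)-\sum_tQ_x(t,s).$$

A set used as an argument denotes summation over that set. The *occupancy* of $\pi$ at discount $\gamma$ is

$$x(s,a)=\sum_{o\in\mathcal S}\sum_{k\ge0}\gamma^{k+1}\Pr\nolimits^\pi_o\big(\text{the pair at time $k$ is }(s,a)\big).$$

It satisfies $\partial x+\kappa\bar x=\mathbf 1$ and $\pi(a\mid s)=x(s,a)/\bar x(s)$.

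A *circulation* is a vector $c\succeq0$ with $\partial c=0$. A *loop* is a circulation of total mass one whose support is minimal under inclusion. We write $S_c=\{s:\bar c(s)>0\}$ and $R(c)=\sum_{s,a}c(s,a)R(s,a)$. Every $x\succeq0$ has a decomposition

$$x=b+\sum_j\theta_jc_j\tag{2}$$

with at most $m$ loops $c_j$, weights $\theta_j\ge0$, and a remainder $b\succeq0$ whose support contains no loop.

We need two constants, which depend only on the transitions:

- $q$ is the least value of $Q_c(W,\mathcal S\setminus W)$ over loops $c$ and nonempty proper subsets $W$ of $S_c$. If there are no such subsets, $q=1$.
- $\tau$ is the largest mass of a vector $b\succeq0$ that satisfies $\partial b\preceq\mathbf 1$ and whose support contains no loop.

Lemma 1 in Appx B verifies (2) and shows that $q>0$ and $\tau<\infty$.

**The retuning rule.** Let $\gamma\le\gamma'$, and let $\kappa'=(1-\gamma')/\gamma'$. Decompose the occupancy of a policy at $\gamma'$ as $b+\sum_j\theta'_jc_j$. Keep $b$ and replace the weights by

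$$\theta_j=\operatorname{median}\Big(\frac{\kappa'}{\kappa}\theta'_j,\ M,\ \theta'_j\Big),\qquad M=\sqrt{\frac{n^3}{qm\kappa}}.\tag{3}$$

At discount $\gamma$, choose actions in proportion to $b+\sum_j\theta_jc_j$. The rule does not use the rewards.

**Proposition 1 (Square-root law)** *In every finite MDP, for all $0<\gamma\le\gamma'<1$,*

$$d_H(\mathbb U_\gamma,\mathbb U_{\gamma'})\le\tau(\kappa-\kappa')+4\sqrt{mn^3/q}\,\big(\sqrt\kappa-\sqrt{\kappa'}\big).\tag{4}$$

*Rule (3) changes every entry of the normalized value matrix by at most this amount. In particular, $\mathbb U_\gamma$ has a compact limit $\mathbb U_1$, and*

$$d_H(\mathbb U_\gamma,\mathbb U_1)\le\tau\kappa+4\sqrt{mn^3\kappa/q}.$$

The idea is that a loop of weight $\theta$ has two effects. It contributes normalized reward of order $\kappa\theta$, and it forces the values of its states to agree within order $1/\theta$. A light loop earns almost nothing, so we keep its weight. A heavy loop has already equalized its states, so we keep its reward. Both errors are of order $\sqrt\kappa$ at the threshold $M$. The proof shows that these errors do not amplify one another, however the loops overlap.

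It follows that every APE policy at either discount factor is matched or exceeded, up to the error (4), by an APE policy at the other.

**Remark 2** *With deterministic transitions, loops are uniform distributions on simple cycles, so $q\ge1/n$. The remainder is an acyclic flow with total supply at most $n$, so $\tau\le n^2$. Hence $d_H(\mathbb U_\gamma,\mathbb U_1)\le n^2\kappa+4n^2\sqrt{m\kappa}$.*

**Remark 3** *The law can fail if different states must share an action distribution. Take states $0,\dots,k$, with $k$ absorbing. Elsewhere, "go" advances one state and "rest" returns to $0$. Resting at $k$ pays one, and all other rewards are zero. If "go" has probability $p\le\frac12$ everywhere, the normalized loss from state $0$ has order $p+\min(1,\kappa/p^k)$. The best rate is then $\kappa^{1/(k+1)}$.*

## 4 THE LIMIT RANGE AND RATES OF CONVERGENCE

### 4.1 THE SHAPE OF THE LIMIT

Call a partition of $\mathcal S$ *admissible* if each block is a singleton or an end component. Its *contraction* is an undiscounted MDP whose states are the blocks. In a block $B$, the agent has two kinds of action:

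- Play any pair $(s,a)$ with $s\in B$, receive nothing, and move to the block of the next state.
- Choose a loop $c$ with $S_c\subseteq B$, receive $R(c)$, and stop.

A stationary policy of the contraction is *proper* if it stops almost surely from every block. Its value matrix assigns to each state the expected final reward from that state's block.

**Proposition 2** *The limit $\mathbb U_1$ consists exactly of the value matrices of proper stationary policies in contractions of admissible partitions.*

Contracting a block lets the agent move freely inside it, but forces all its states to have the same value. In Ex 1, the limit is a union of two triangles. One consists of matrices with equal columns in $\operatorname{conv}\{(0,0),(1,0),(0,1)\}$. The other is given by $U_2=1-U_1$ and $0\le U_1(s_2)\le U_1(s_1)\le1$. Their union is not convex, although the range at each state is.

### 4.2 WHEN AGGREGATE AND SINGLE-STATE EFFICIENCY MERGE

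For communicating MDPs, one condition governs both the rate and the relation between APE and SPE.

**Proposition 3** *Fix the transition probabilities.*

*(a) If the MDP is unichain, then $d_H(\mathbb U_\gamma,\mathbb U_1)=O(\kappa)$ and $I(\gamma)=O(\kappa)$ for every reward.*

*(b) If it is communicating and not unichain, there are rewards in $\{0,1\}^2$ for which the constant matrix $T\equiv\frac12$ belongs to $\mathbb U_1$ and*

$$\delta_T(\gamma)\ge\sqrt\kappa/12\qquad\text{for all }\gamma\ge\tfrac12.$$

*For these rewards, $d_H(\mathbb U_\gamma,\mathbb U_1)=\Theta(\sqrt\kappa)$.*

*(c) Under the hypothesis of (b), there are also two-objective rewards for which $\liminf_{\gamma\to1}I(\gamma)>0$.*

Part (a) is a quantitative counterpart, in terms of values, of Prop 8 of Lu et al. (2023). Part (c) shows that it extends to no other communicating MDP. In the construction, a state can improve only by passing through a region whose own states would be harmed by any change of policy. Raising $\gamma$ does not remove this obstruction.

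### 4.3 ALL POSSIBLE EXPONENTS

Ex 1 might suggest that every target is approached at either the linear or the square-root rate. In fact, Prop 1 is the only restriction besides rationality.

**Proposition 4** *Suppose $\delta_T(\gamma)\to0$ in a finite MDP. Then either $\delta_T$ vanishes for all $\gamma$ near one, or*

$$\delta_T(\gamma)\sim C(1-\gamma)^\alpha$$

*for some $C>0$ and rational $\alpha\ge\frac12$. Conversely, every rational $\alpha\ge\frac12$ occurs for some target in some MDP with two objectives.*

For $\alpha=k/(2j)$, we attach two chains to Ex 1. A chain of length $j$ makes up the square-root loss by supplying reward $\eta^j$. Requirements at other initial states then force a chain of length $k$ to lose an amount of order $\eta^k$.

## 5 DISCUSSION

For one initial state, an effective horizon $1/(1-\gamma)$ of order $1/\varepsilon$ brings the value range within $\varepsilon$ of its limit. When one stationary policy must serve all initial states, order $1/\varepsilon^2$ always suffices and is sometimes necessary. The limit is described by finitely many contractions, and the possible shortfall exponents are exactly $\mathbb Q\cap[\frac12,\infty)$.

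These results concern values and approximate domination. They do not assert convergence of the sets of efficient policies. We have not optimized the constant in (4), and we leave open which non-communicating MDPs have a linear rate for every reward.

## A RELATED WORK

The aggregate range and the distinction between APE and SPE are taken from Lu et al. (2023). Dadashi et al. (2019) describe the range for one objective, and Li et al. (2024) study the Pareto front for one initial distribution. Gan and Mandal (2026) impose state-dependent bounds on continuation costs and show that optimizing over stationary policies is NP-hard at a fixed discount factor.

For one initial distribution, the long-run theory is classical. Hordijk and Kallenberg (1984) use a transient flow together with a recurrent one, and Brázdil et al. (2014) develop this approach for multiple objectives. End components and their contraction go back to de Alfaro (1997). Prop 2 builds on these ideas, but needs all admissible partitions because every initial state is observed. Joining recurrent classes by rare transitions, as in Ex 1, is also standard (Ross & Varadarajan, 1989). Olesker-Taylor and Zanetti (2024) quantify the related trade-off between stationary accuracy and mixing time on graphs.

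Semialgebraic arguments give fractional-power expansions in stochastic games (Bewley & Kohlberg, 1976) and convergence of stationary equilibrium payoff sets (Renault & Ziliotto, 2020). The same arguments show that $\mathbb U_\gamma$ converges with some positive exponent, but do not give one that is uniform over MDPs. Bounds based on relative changes in probabilities (Solan, 2003) are uninformative when $\kappa'\ll\kappa$. Hörner and Takahashi (2016) obtain a square-root rate for a different object, the equilibrium payoff set of a repeated game with perfect monitoring.

Among our tools, Lemma 2 is a discrete form of the truncation method for elliptic equations, and Lemma 3 starts from the usual performance-difference identity. The uniform exponent comes from applying Lemma 2 to both the value function and the adjoint Green function.

## B PROOFS

For $f:\mathcal S\to\mathbb R$, write

$$\mathrm{TV}_x(f)=\sum_{s,t}Q_x(s,t)|f(s)-f(t)|.$$

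This quantity is linear in $x$. Let $\operatorname{osc}_Wf=\max_Wf-\min_Wf$ and $W^c=\mathcal S\setminus W$.

**Lemma 1** *There are finitely many loops, each $S_c$ is an end component, $q>0$, and $\tau<\infty$. Every $x\succeq0$ has a decomposition (2), with $b=0$ if $x$ is a circulation. For every loop $c$,*

$$\mathrm{TV}_c(f)\ge2q\operatorname{osc}_{S_c}f.\tag{5}$$

*Proof:* Suppose distinct loops $c,c'$ have the same support. Subtracting from $c$ the largest multiple of $c'$ that keeps it nonnegative leaves a nonzero circulation with smaller support. This is impossible, so there are finitely many loops.

Summing $\partial c=0$ over $W$ gives $Q_c(W,W^c)=Q_c(W^c,W)$. If both vanished for a nonempty proper subset $W$ of $S_c$, the restriction of $c$ to $W$ would be a circulation with smaller support. Hence $q>0$, and $S_c$ is closed and irreducible under the policy proportional to $c$. Summing over the gaps between consecutive values of $f$ on $S_c$ gives (5).

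To obtain (2), repeatedly subtract the largest possible multiple of a loop contained in the current support. Each step removes a pair from the support. If $x$ is a circulation, the remainder is a circulation containing no loop, and so is zero.

Finally, fix a set of pairs containing no loop. Consider the polyhedron of vectors $b\succeq0$ supported on this set with $\partial b\preceq\mathbf 1$. A recession direction $v\succeq0$ satisfies $\partial v\preceq0$. The entries of $\partial v$ sum to zero, so $v$ is a circulation and must vanish. Each of these finitely many polyhedra is therefore bounded. ∎

**Stopped flows.** Call a pair $(x,z)$ of nonnegative state-action vectors a *stopped flow* if its *source* $\mu=\partial x+\bar z$ is positive in every state. Put

$$D=\operatorname{diag}(\bar x+\bar z),\qquad L=D-Q_x.$$

Then $L\mathbf 1=\bar z$ and $L^\top\mathbf 1=\mu$. The column sums of $Q_xD^{-1}$ are less than one, so $L^{-1}$ exists and is nonnegative.

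Define the *value* $u$ of the stopped flow, one objective at a time, by $Lu(s)=\sum_az(s,a)R(s,a)$. Equivalently,

$$\sum_ax(s,a)\big(P_{sa}u-u(s)\big)+\sum_az(s,a)\big(R(s,a)-u(s)\big)=0.\tag{6}$$

The identities $L^{-1}\bar z=\mathbf 1$ and $\mu^\top L^{-1}=\mathbf 1^\top$ give

$$0\le u(s)\le1,\qquad 0\le L^{-1}(o,s)\le1/\mu(o),\qquad \|z\|_1=\|\mu\|_1.\tag{7}$$

If $z=\kappa x$, then $\bar x>0$, and (6) is the Bellman equation (1) for the policy proportional to $x$. Thus $u\in\mathbb U_\gamma$. Conversely, the occupancy $x$ of any policy gives a stopped flow $(x,\kappa x)$ with source $\mathbf 1$.

**Lemma 2** *Let $L=D-Q$ be an $n\times n$ matrix with $D$ diagonal, $Q\succeq0$, $L\mathbf 1\succeq0$ and $L^\top\mathbf 1\succeq0$. If $f\succeq0$ and $Lf=h\succeq0$, then*

$$\sum_{s,t}Q(s,t)|f(s)-f(t)|\le2n\|h\|_1.$$

*Proof:* Put $r=L\mathbf 1$ and $r^*=L^\top\mathbf 1$. Let $\ell<\ell'$ be consecutive values of $f$. Set $W=\{f\ge\ell'\}$ and $\phi=(f-\ell)_+$.

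We have $\phi\succeq f-\ell\mathbf 1$, with equality on $W$. For $s\in W$, this gives

$$L\phi(s)\le h(s)-\ell r(s)\le h(s).$$

For $s\notin W$, we have $\phi(s)=0$, so

$$L\phi(s)\le-(\ell'-\ell)Q(s,W).$$

On the other hand, $\sum_sL\phi(s)=\langle r^*,\phi\rangle\ge(\ell'-\ell)r^*(W)$. Therefore

$$(\ell'-\ell)\big[r^*(W)+Q(W^c,W)\big]\le\|h\|_1.$$

The bracket equals $\mathbf 1_W^\top L\mathbf 1_W$, which also equals $r(W)+Q(W,W^c)$. It thus bounds the flow across the cut in either direction, and

$$(\ell'-\ell)\big[Q(W,W^c)+Q(W^c,W)\big]\le2\|h\|_1.$$

Summing over the at most $n-1$ gaps proves the lemma. ∎

For a stopped flow, apply Lemma 2 to $L$ and one objective $u$ of its value. Also apply it to $L^\top$ and the row $g=L^{-1}(o,\cdot)$, for which $L^\top g$ is a unit coordinate vector. We obtain

$$\mathrm{TV}_x(u)\le2n\|z\|_1,\qquad \mathrm{TV}_x(g)\le2n.\tag{8}$$

**Lemma 3** *Let $(x,z)$ and $(x',z')$ be stopped flows with values $u$ and $u'$. Assume that the source of $(x,z)$ is at least $\mathbf 1$ and that $\|z'\|_1\le n$. Suppose*

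$$x=b+\sum_j\theta_jc_j,\qquad x'=b+\sum_j\theta'_jc_j,$$

*where $b\succeq0$, the $c_j$ are loops, and $0\le\rho\theta'_j\le\theta_j\le\theta'_j$ for some $\rho\in[0,1]$. If $\theta_j\ge M>0$ whenever $\theta_j\ne\theta'_j$, then*

$$\|u-u'\|_\infty\le\|z-z'\|_1+(1-\rho)\frac{n^3}{qM}.$$

*Proof:* Fix an objective and a state $o$. Let $L$ be the matrix of $(x,z)$, and let $g=L^{-1}(o,\cdot)$. Subtracting the two value equations gives

$$L(u-u')(s)=\sum_a(z-z')(s,a)\big(R(s,a)-u'(s)\big)+\sum_tQ_{x'-x}(s,t)\big(u'(s)-u'(t)\big).$$

Multiply by $g(s)$ and sum over $s$. The left side becomes $u(o)-u'(o)$. By (7), the first term on the right contributes at most $\|z-z'\|_1$ in absolute value. The second contributes

$$\sum_j(\theta'_j-\theta_j)\sum_{s,t}Q_{c_j}(s,t)\,g(s)\big(u'(s)-u'(t)\big).\tag{9}$$

Consider $j$ with $\theta_j\ne\theta'_j$. By (5) and (8),

$$2qM\operatorname{osc}_{S_{c_j}}g\le\theta_j\mathrm{TV}_{c_j}(g)\le\mathrm{TV}_x(g)\le2n.$$

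Since $c_j$ is a circulation, subtracting a constant from $g$ does not change its inner sum in (9). Subtract the midpoint of the range of $g$ on $S_{c_j}$. The inner sum is then at most $\frac n{2qM}\mathrm{TV}_{c_j}(u')$ in absolute value. Finally,

$$\sum_j(\theta'_j-\theta_j)\mathrm{TV}_{c_j}(u')\le(1-\rho)\mathrm{TV}_{x'}(u')\le2(1-\rho)n^2$$

by (8). Thus (9) is at most $(1-\rho)n^3/(qM)$ in absolute value. ∎

**Proof of Proposition 1.** Put $\rho=\kappa'/\kappa$. Weights related by (3) satisfy $\rho\theta'\le\theta\le\theta'$, and $\theta\ge M$ whenever $\theta\ne\theta'$. They also satisfy

$$0\le\kappa\theta-\kappa'\theta'\le(\kappa-\kappa')M.$$

Indeed, either $\theta=\rho\theta'$ and the difference is zero, or $\theta\le\min(M,\theta')$.

Suppose $x$ and $x'$ have a common remainder of mass at most $\tau$, and at most $m$ loop weights related by (3). Set $z=\kappa x$ and $z'=\kappa'x'$. Then

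$$\partial x=\partial x',\qquad z\succeq z',\qquad \|z-z'\|_1\le(\kappa-\kappa')(\tau+mM).\tag{10}$$

Whenever Lemma 3 applies, it bounds the difference of the values by

$$\varepsilon:=(\kappa-\kappa')\Big(\tau+mM+\frac{n^3}{q\kappa M}\Big)=(\kappa-\kappa')\Big(\tau+2\sqrt{\frac{mn^3}{q\kappa}}\Big).$$

Since $(\kappa-\kappa')/\sqrt\kappa\le2(\sqrt\kappa-\sqrt{\kappa'})$, this is at most the right side of (4). We check the hypotheses in both directions.

*From $\gamma'$ to $\gamma$.* Let $x'$ be the occupancy of a policy at $\gamma'$. Its remainder satisfies $\partial b=\partial x'\preceq\mathbf 1$, so $\|b\|_1\le\tau$. Define $x$ by (3). The flow $(x',z')$ has source $\mathbf 1$, so $\|z'\|_1=n$. By (10), the source of $(x,z)$ is at least $\mathbf 1$. Lemma 3 applies.

*From $\gamma$ to $\gamma'$.* All values lie in $[0,1]$, so we may assume $\varepsilon<1$. Decompose the occupancy $x$ of a policy at $\gamma$. Again $\|b\|_1\le\tau$. Put $\theta'_j=\theta_j$ if $\theta_j\le M$, and $\theta'_j=\theta_j/\rho$ otherwise. These weights satisfy (3).

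The flow $(x,z)$ has source $\mathbf 1$, and $\|z'\|_1\le\|z\|_1=n$. The source of $(x',z')$ is $\mathbf 1-(\bar z-\bar z')$, which is positive because $\|z-z'\|_1\le\varepsilon<1$. Lemma 3 applies again.

This proves (4). The nonempty compact subsets of $[0,1]^{d\times n}$ are complete under $d_H$, so the limit exists. Letting $\gamma'\to1$ gives the last claim. ∎

**Lemma 4** *Fix a partition of $\mathcal S$ and a family $\mathcal H$ of loops, each contained in a block. Let $\kappa_k\to0$, and let $(x_k,\kappa_kx_k)$ be stopped flows whose values $u_k$ converge to $u$. Suppose*

$$x_k=y_k+\sum_{c\in\mathcal H}\theta_{k,c}c,\qquad 0\preceq y_k\to y,\qquad \theta_{k,c}\to\infty,\qquad \kappa_k\theta_{k,c}\to\zeta_c<\infty.$$

*Then $u$ has a constant value $u_c$ on $S_c$ for each $c\in\mathcal H$, and every block $B$ satisfies*

$$\sum_{s\in B}\sum_ay(s,a)\big(P_{sa}u-u(s)\big)+\sum_{c\in\mathcal H:\,S_c\subseteq B}\zeta_c\big(R(c)-u_c\big)=0.\tag{11}$$

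*Proof:* The masses $\|\kappa_kx_k\|_1$ are bounded. By (8), $\theta_{k,c}\mathrm{TV}_c(u_k)$ is bounded in each objective. Hence $\mathrm{TV}_c(u)=0$, and (5) gives the first claim.

Now sum (6) over $B$. Each loop in $\mathcal H$ contributes exactly zero to the first sum, because it is a circulation lying entirely inside or outside $B$. Since $\kappa_kx_k\to\sum_c\zeta_cc$, passing to the limit gives (11). ∎

**Proof of Proposition 2.** By Prop 1, $\mathbb U_1$ is the set of limits of sequences $u_k\in\mathbb U_{\gamma_k}$ with $\gamma_k\to1$.

*Every limit comes from a contraction.* Take such a sequence with limit $u$. Decompose the corresponding occupancies as $x_k=b_k+\sum_c\theta_{k,c}c$, giving unused loops weight zero. We have $\|b_k\|_1\le\tau$ and $\kappa_k\|x_k\|_1=n$. Along a subsequence,

$$b_k\to b,\qquad \theta_{k,c}\to\theta_c\in[0,\infty],\qquad \kappa_k\theta_{k,c}\to\zeta_c\in[0,n].$$

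Let $\mathcal H=\{c:\theta_c=\infty\}$. Form blocks by merging the sets $S_c$, $c\in\mathcal H$, whenever they intersect, and make all other states singletons. The union of two intersecting end components is an end component, as one sees by averaging their policies on the intersection. The partition is therefore admissible.

Apply Lemma 4 with $y=b+\sum_{c\notin\mathcal H}\theta_cc$. It shows that $u$ is constant on blocks and satisfies (11). Summing $\partial x_k+\kappa_k\bar x_k=\mathbf 1$ over a block and taking limits also gives

$$\partial y(B)+\sum_{c:\,S_c\subseteq B}\zeta_c=|B|.\tag{12}$$

In each block, play pairs and stop at loops in proportion to $y$ and $\zeta$. By (12), the total weight is positive. If this policy were not proper, some nonempty closed family of blocks would have no stopping weight. Its union $W$ would satisfy $\partial y(W)=-Q_y(W^c,W)\le0$, contradicting (12).

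The policy is thus proper, and (11) is its evaluation equation. That equation has a unique solution, so the policy has value $u$.

*Every contraction gives a limit.* Take a proper policy of a contraction, and start mass $|B|$ in each block $B$. Let $y(s,a)$ be the expected number of plays of $(s,a)$, and let $\zeta_c$ be the mass that stops at $c$. These are finite and satisfy (12). Put $z=\sum_c\zeta_cc$. Then

$$e=\mathbf 1-\bar z-\partial y$$

sums to zero on every block. In particular, it vanishes on singleton blocks.

For each larger block $B$, choose a policy $\pi_B$ having $B$ as a recurrent class, with transition matrix $P_B$ on $B$. By irreducibility, $(I-P_B)^\top\nu=e|_B$ has a solution. Adding a multiple of the stationary distribution makes $\nu$ nonnegative. Set $y'(s,a)=\nu(s)\pi_B(a\mid s)$ on these blocks and $y'=0$ elsewhere. Then $\partial y'=e$, and no pair used by $y'$ can leave its block.

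Let $\mathcal H$ contain all loops that lie within blocks, and put

$$x_\kappa=y+y'+\sum_{c\in\mathcal H}\big(\kappa^{-1/2}+\zeta_c/\kappa\big)c.$$

The pair $(x_\kappa,\kappa x_\kappa)$ has source $\mathbf 1-\bar z+\kappa\bar x_\kappa\succeq\mathbf 1$, so its value belongs to $\mathbb U_\gamma$. Let $u\in\mathbb U_1$ be a limit point of these values as $\kappa\to0$.

By Lemma 4, $u$ is constant on every loop in $\mathcal H$. The stationary state-action distribution of $\pi_B$ on $B$ is a combination of such loops, by Lemma 1. Hence $u$ agrees across every transition of $P_B$, and is constant on $B$.

Equation (11) holds with $y+y'$ in place of $y$, and the contribution of $y'$ is zero. So $u$ solves the evaluation equation of the given policy and equals its value. ∎

**Proof of Proposition 3.**

*(a)* Let $P^\pi$ and $r^\pi$ be the transition matrix and expected reward of $\pi$. In a unichain MDP, the kernel of $I-P^\pi$ consists of the constants. Thus $\|(I-P^\pi)f\|_\infty$ has a positive minimum $\beta$ on the compact set of pairs $(\pi,f)$ with $\min f=0$ and $\max f=1$.

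By (1), $(I-P^\pi)u=\kappa(r^\pi-u)$ for each objective $u$ of $U^\pi_\gamma$. Hence $\operatorname{osc}_{\mathcal S}u\le\kappa/\beta$. The same equation shows that the stationary mean of $u$ equals that of $r^\pi$, which does not depend on $\gamma$. It follows that

$$\|U^\pi_\gamma-U^\pi_{\gamma'}\|_\infty\le(\kappa+\kappa')/\beta.$$

Letting $\gamma'\to1$ gives the linear rate.

If $\pi'$ exceeds $\pi$ by more than $2\kappa/\beta$ in every objective at one state, the oscillation bound makes it strictly better at every state. Therefore $I(\gamma)\le2\kappa/\beta$.

*(b)* Take two disjoint end components, and in each of their states choose an action that stays in the component. This extends to a deterministic policy $\sigma$ with disjoint recurrent classes $C_1,C_2$. Let $E_i=\{(s,\sigma(s)):s\in C_i\}$, and let $F$ contain all other pairs. Assign reward $(1,0)$ to $E_1$, $(0,1)$ to $E_2$, and $(0,0)$ to $F$.

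Each $E_i$ contains a loop. Since the MDP is communicating, we may contract all of $\mathcal S$ and stop at these two loops with equal probability. By Prop 2, $T\in\mathbb U_1$.

Suppose every entry of $U=U^\pi_\gamma$ is at least $\frac12-\delta$. Since $U_1+U_2\le1$, the function $f=U_1-\frac12$ satisfies $\|f\|_\infty\le\delta$. Let $x$ be the occupancy of $\pi$, let $z=\kappa x$, and let $L$ be the matrix of $(x,z)$. Summing the value equation and using $L^\top\mathbf 1=\mathbf 1$ gives $z(E_i)=\sum_sU_i(s)$. As $\|z\|_1=n$,

$$z(E_1)\ge n(\tfrac12-\delta),\qquad z(F)\le2n\delta.$$

Put $W=C_1$. Since $Lf(s)=\sum_az(s,a)\big(R_1(s,a)-\frac12\big)$,

$$\mathbf 1_W^\top Lf\ge\tfrac12z(E_1)-\tfrac12z(F)\ge n\big(\tfrac14-\tfrac32\delta\big).\tag{13}$$

The entries of $L^\top\mathbf 1_W$ on $W$ are nonnegative and sum to $\bar z(W)+Q_x(W,W^c)$. Its other entries are nonpositive and sum to $-Q_x(W,W^c)$. Only pairs in $F$ can leave $W$, so

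$$\mathbf 1_W^\top Lf\le\delta\big(\bar z(W)+2Q_x(W,W^c)\big)\le\delta\big(n+4n\delta/\kappa\big).\tag{14}$$

Together, (13) and (14) give $\frac14\le\frac52\delta+4\delta^2/\kappa$. If $\kappa\le1$ and $\delta<\sqrt\kappa/12$, the right side is less than $\frac5{24}+\frac1{36}<\frac14$. This proves the bound on $\delta_T$.

Since $T\in\mathbb U_1$, the same lower bound holds for $d_H(\mathbb U_\gamma,\mathbb U_1)$. Prop 1 supplies the matching upper bound.

*(c)* Keep $\sigma$, $C_1$ and $C_2$. Assign reward $(1,-1)$ to $E_1$, reward $(0,K)$ to the other pairs at states of $C_1$, and $(0,0)$ to all remaining pairs. Pairs of the second kind exist because the MDP is communicating.

Suppose $U^\pi_\gamma\succeq U^\sigma_\gamma$. On $C_1$, the first objective of $\sigma$ has its largest possible value, one. So $\pi$ must agree with $\sigma$ there. Both policies then receive only rewards whose coordinates sum to zero, which forces $U^\pi_\gamma=U^\sigma_\gamma$. Thus $\sigma$ is APE for every $\gamma$.

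The value of $\sigma$ on $C_2$ is $(0,0)$. The uniformly random policy is irreducible and uses every pair with positive frequency. For $K$ large enough, both of its long-run average rewards are positive. Its normalized values converge to these averages, so $\liminf_{\gamma\to1}I(\gamma)>0$. ∎

**Proof of Proposition 4.** By (1) and quantifier elimination, $\delta_T$ is a semialgebraic function of $1-\gamma$. A nonnegative semialgebraic function of $t>0$ either vanishes near zero or is asymptotic to $Ct^\alpha$ with $C>0$ and $\alpha\in\mathbb Q$ (Basu et al., 2006, Chs 2–3).

If $\delta_T\to0$, compactness gives $U\in\mathbb U_1$ with $U\succeq T$. Then $\delta_T(\gamma)\le d_H(\mathbb U_\gamma,\mathbb U_1)$, so Prop 1 implies $\alpha\ge\frac12$.

For the converse, write $\alpha=k/(2j)$ with integers $k\ge j\ge1$.

*The chains.* Start with the states $s_1,s_2$ of Ex 1. Add states $v_0,\dots,v_k$ and $w_0,\dots,w_j$. The states $v_0$ and $w_0$ are absorbing, with rewards $(0,-1)$ and $(0,1)$ respectively. In every other chain state, the agent may stay or move to the preceding state of that chain. Both actions pay $(-i,0)$ at $v_i$ and $(l,0)$ at $w_l$.

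If the probability of moving at $v_i$ is $t$, then (1) gives

$$U(v_i)=(1-p_i)(-i,0)+p_iU(v_{i-1}),\qquad p_i=\frac t{\kappa+t}.$$

Thus $p_i$ can be chosen freely in $[0,\gamma]$. Define $p'_l$ in the same way at $w_l$.

Put $A_i=U_1(v_i)+i$ and $A'_l=l-U_1(w_l)$. Then $A_0=0$ and $A_i=p_i(1+A_{i-1})$, and likewise for $A'$. By induction, for $i,l\ge1$,

$$p_i\le A_i\le kp_i,\qquad p'_l\le A'_l\le jp'_l,\qquad U_2(v_k)=-\prod_ip_i,\qquad U_2(w_j)=\prod_lp'_l.\tag{15}$$

*The target.* Set $T_1(s_1)=T_1(s_2)=\frac12$ and $T_2(v_k)=0$. Add the following test states, each with one action:

- For $1\le i\le k$ and $1\le l\le j$, a state moves to $v_i$ or $w_l$ with equal probability. Its reward is $(\frac{l-i}2,0)$, and its first target is $\frac{l-i}2$.
- For $s\in\{s_1,s_2\}$, a state moves to $s$ or $w_j$ with equal probability. Its reward is $(0,\frac14)$, and its second target is $\frac14$.

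Set every remaining entry of $T$ to $-k$, a target that every policy meets. Neither the MDP nor $T$ depends on $\gamma$. At the two kinds of test state, value minus target equals

$$\frac\gamma2(A_i-A'_l)\qquad\text{and}\qquad\frac\gamma2\Big(U_2(s)+\prod_lp'_l-\frac12\Big).\tag{16}$$

*Upper bound.* Let $\varepsilon=\Theta(\sqrt\kappa)$ be the bound of Prop 1 on $d_H(\mathbb U_\gamma,\mathbb U_1)$ for Ex 1. For small $\kappa$, the matrix with both columns $(\frac12+\varepsilon,\frac12-\varepsilon)$ lies in the limit range of that example, by Prop 2. Some policy therefore has $U_1\ge\frac12$ and $U_2\ge\frac12-2\varepsilon$ at both $s_1$ and $s_2$.

Put $\eta=(2\varepsilon)^{1/j}$, and choose $p'_l=\eta$ and $p_i=j\eta$ for all $l$ and $i$. These lie in $[0,\gamma]$ for small $\kappa$. By (15), all quantities in (16) are nonnegative. The only missed target is $T_2(v_k)$, so

$$\delta_T(\gamma)\le(j\eta)^k=O\big(\kappa^{k/(2j)}\big).$$

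*Lower bound.* Take $\gamma\ge\frac12$ close enough to one that $\delta=\delta_T(\gamma)\le1$, and take a policy attaining this shortfall. The target at $v_k$ gives $\prod_ip_i\le\delta$, so $p_i\le\delta^{1/k}$ for some $i$. For this $i$ and every $l$, (15) and (16) give

$$p'_l\le A'_l\le A_i+4\delta\le(k+4)\delta^{1/k}.$$

At both $s_1$ and $s_2$, we consequently have

$$U_1\ge\tfrac12-\delta,\qquad U_2\ge\tfrac12-(k+4)^j\delta^{j/k}-4\delta.$$

These two states form a closed copy of Ex 1, whose rewards are exactly those constructed in the proof of Prop 3(b). Using that bound and $j\le k$,

$$\frac{\sqrt\kappa}{12}\le(k+4)^j\delta^{j/k}+4\delta\le\big((k+4)^j+4\big)\delta^{j/k}.$$

Hence $\delta_T(\gamma)=\Theta(\kappa^{k/(2j)})=\Theta((1-\gamma)^\alpha)$. ∎
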